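# LOCAL COMPUTATION AND LESS COMPOSITION – LIPSCHITZ CONVEX OPTIMIZATION IN $\tilde O(\sqrt d)$ NOISY AGGREGATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private training with local steps repeats one operation: each example computes a message, the messages are clipped, and their noisy average is released. We study how many such compositions are needed to minimize an average of convex, 1-Lipschitz losses over the unit ball of $\mathbb R^d$ to accuracy $\alpha$. We assume neither smoothness nor similarity of the losses, and allow messages of $O(d^2)$ real numbers. We prove that:

a). $\sqrt d\,\mathrm{polylog}(d/\alpha)$ aggregations suffice for any number of examples, even when each has an arbitrary error of norm $\alpha/(d\,\mathrm{polylog}(d/\alpha))$.

b). With $\tilde O(d^{7/4}/(\epsilon\alpha))$ examples, the same count suffices under $(\epsilon,\delta)$-differential privacy.

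c). With exact arithmetic and exact averages over $n$ examples, $\sqrt d\,\mathrm{polylog}(nd)\log(2/\alpha)$ aggregations suffice.

For $\alpha\le1/d$ and $n\ge d$, the best published counts we know are linear in $d$. The local computation in a) and b) is quasi-polynomial. It becomes polynomial if we allow $O(\sqrt d\,(d/\alpha)^\gamma)$ aggregations for a fixed $\gamma>0$ and, in b), a factor $(d/\alpha)^{O(\gamma)}$ more examples.

## 1 INTRODUCTION

DP-SGD (Abadi et al., 2016) releases a noisy average of clipped gradients in each of $T$ phases, and its privacy loss is bounded by composition. DP-LSGD (Anonymous) treats each example as a client in a virtual federation and lets it take several steps on its own loss before clipping. That work argues that local computation buys the same accuracy with quadratically fewer compositions. Its convex guarantee requires smooth losses with similar values, and it contains a bias term that does not vanish as $T$ grows.

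This suggests a more general question: *how few compositions suffice if each example may do any computation on its own loss?* The number of compositions is also the number of communication rounds in a real federation, so the question matters without privacy too.

For Lipschitz convex losses, three bounds are standard.

- Accelerated descent on the Moreau envelopes of the losses takes $O(1/\alpha)$ phases.
- Cutting-plane methods take $O(d\log(1/\alpha))$ phases.
- An interior-point method with one universal barrier per example takes $\tilde O(\sqrt{nd})$ phases (Nesterov & Nemirovskii, 1994).

With many examples and high accuracy, none beats $d$. For linear programs, Lee & Sidford (2014) reached $\tilde O(\sqrt d)$ iterations by reweighting the constraints. We reach this count for arbitrary Lipschitz convex losses. There are two obstacles.

**Curved Losses:** The Lee–Sidford bound is polylogarithmic in the number of linear pieces. Approximating a single convex loss can take $e^{\Omega(d)}$ pieces, which removes the gain.

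**Anisotropic Influence:** An example may dominate the objective in a few directions and matter little in all others. A scalar weight per example cannot express this.

**Contribution 1: Less Composition.** We give an algorithm with $\tilde O(\sqrt d)$ phases that tolerates inverse-polynomial aggregation errors (Theorem 1). With exact averages, the dependence on accuracy improves to $\log(2/\alpha)$ (Theorem 3). A method that, like DP-SGD, sees gradients at one point per phase needs $\Omega(d)$ phases once $\alpha$ is below a small multiple of $d^{-1/2}$. This holds even for identical examples and no noise (Nemirovski & Yudin, 1983; Braun et al., 2017). Local computation thus gives a provable, nearly quadratic saving.

**Contribution 2: Privacy without Clipping Bias.** Given polynomially many examples, the same count holds under central and local differential privacy (Theorem 2). With high probability, clipping never changes an exactly computed message.

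**Contribution 3: A Smoothing Operator.** We smooth any Lipschitz convex function so that its third derivative is controlled by its *own* Hessian plus a tiny multiple of the identity (Lemma 2). The bound survives averaging over examples, so no weights have to be computed.

### 1.1 Related Works

**Rounds in Distributed and Parallel Optimization:** Arjevani & Shamir (2015) prove round lower bounds in high dimension for algorithms satisfying a span condition. With polynomially many parallel gradient queries per round, Duchi et al. (2012) use $O(d^{1/4}/\alpha)$ rounds and Bubeck et al. (2019) use $\tilde O(d^{1/3}\alpha^{-2/3})$. The latter also prove an $\tilde\Omega(\sqrt d)$ lower bound in that model. Our local steps are sequential, so our model is stronger. Our closest predecessor is Lee & Sidford (2014), whose bound for linear constraints Theorem 3 parallels.

**Rounds in Private Optimization:** Cutting-plane methods work with noisy averages (Feldman et al., 2017) and under local privacy (Smith et al., 2017), in about $d$ rounds. Dagan & Feldman (2020) prove exponential sample lower bounds for one locally private round and ask about few rounds. Menart & Nikolov (2025) bound the gradient complexity of private oracles.

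**Borrowed Techniques:** The server follows a central path, as in interior-point methods. It maintains a Gaussian distribution, as in variational inference (Challis & Barber, 2013), and uses an exponential update like that of Glasmachers et al. (2010). Our smoothing combines Gaussian convolution with the inf- and sup-convolutions of Lasry & Lions (1986). Each of its levels is a proximal average (Bauschke et al., 2008) of translates. The inequality it satisfies is related to strong self-concordance (Laddha et al., 2020). To our knowledge, the geometric sequence of levels and Lemma 2 are new.

## 2 PRELIMINARIES

Let $F=\mathbb E_f f$, where $f$ is a random loss. For empirical risk minimization, $f$ is uniform on $f_1,\dots,f_n$.

**Assumption 1.** *Every loss is convex and 1-Lipschitz on $\mathbb R^d$. The function $F$ is finite and attains its minimum $F^*$ at some $w^*$ with $\|w^*\|\le1$.*

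This covers minimization over any closed convex subset $\mathcal W$ of the unit ball. Replace $f$ by $(f+\mathrm{dist}(\cdot,\mathcal W))/2$ and project the output onto $\mathcal W$, which at most doubles the error.

Throughout, $\xi\sim\mathcal N(0,I_d)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Messages are pairs consisting of a vector and a symmetric matrix, with $\|(u,B)\|^2=\|u\|^2+\|B\|^2$. We write $\|a\|_H^2=a^\top Ha$ and $\nabla^3h[a,B]=\langle\partial_a\nabla^2h,B\rangle$.

**Definition 1** (Differential Privacy)**.** *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(X)\in O)\le e^\epsilon\mathbb P(\mathcal M(X')\in O)+\delta$ for all events $O$ and all datasets differing by the replacement of one example. A protocol with one message per user is locally $(\epsilon,\delta)$-DP if each message satisfies this condition.*

**Lemma 1** (Bun & Steinke, 2016)**.** *Let $\epsilon\le1$ and $\delta\le1/3$. Releasing $T$ adaptively chosen statistics of $l_2$-sensitivity $\Delta$, each with Gaussian noise of standard deviation $2\Delta\sqrt{T\log(1/\delta)}/\epsilon$ per coordinate, is $(\epsilon,\delta)$-DP.*

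Fix an accuracy $\alpha\in(0,1]$ and a ratio $\kappa\ge2$. The local parameters are
$$t_*=\frac{5d}{\alpha},\quad J=1+\lceil\log_\kappa(16t_*^2)\rceil,\quad \mu_j=\frac{\kappa^{j-1}}{2t_*},\quad \theta=1-\frac1\kappa,\quad \nu=\frac1{24J^2\kappa^{3/2}}.$$
In particular, $\mu_J\ge8t_*\ge40$. The server's parameters are
$$L=72J^3\kappa^3,\quad \rho=\frac1{4L},\quad \eta=\frac1{5L^2},\quad \zeta=\frac{\eta^2\rho}{32\sqrt d},\quad \tau=\frac{\eta^2\rho}{8t_*},\quad c=\sqrt{2/d}.$$

**Definition 2** (Ladder Smoothing)**.** *For a Lipschitz convex function $g$, define*
$$e_1(z)=\min_y\Big\{g(y)+\frac{\mu_1}2\|y-z\|^2\Big\},\qquad \bar e_j(z)=\mathbb E\,e_j(z+\nu\xi),$$
$$e_{j+1}(z')=\max_z\Big\{\bar e_j(z)-\frac{\mu_j}{2\theta}\|z-z'\|^2\Big\}.$$
*The ladder smoothing of $g$ is $\tilde g=\bar e_J$.*

We call the second operation *averaging* and the third *sharpening*. Given a center $m$ and an invertible matrix $A$, an example with loss $f$ forms $g_f(y)=f(m+Ay)$. Its message is
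$$V_f(m,A)=\big(\mathbb E\nabla\tilde g_f(\xi),\ \mathbb E[\nabla\tilde g_f(\xi)\xi^\top]\big).$$
By Gaussian integration by parts, the matrix equals $\mathbb E\nabla^2\tilde g_f(\xi)$.

**Algorithm 1** Path Following with Local Ladder Smoothing

1. Set $m=0$, $A=I/\sqrt d$, $t=\rho/2$ and $T=\lceil\log(2t_*/\rho)/\log(1+\zeta)\rceil$.
2. Repeat $T$ times:
   - Each example computes $V_f(m,A)$ and clips it to norm $c$.
   - A noisy average $\hat V$ of the clipped messages is released.
   - Set $(u,B)=-\eta\big(t\hat V+(dA^\top m,\ dA^\top A-I)\big)$.
   - Set $m\leftarrow m+A\int_0^1e^{sB}u\,ds$, and then $A\leftarrow Ae^B$.
   - Set $t\leftarrow\min\{t_*,(1+\zeta)t\}$.
3. Output $m$ and $A$.

## 3 UTILITY AND NUMBER OF COMPOSITIONS

### 3.1 Utility under General Perturbation

**Theorem 1.** *Let Assumption 1 hold. Suppose that each $\hat V$ is within $\tau$ of the expected clipped message. The errors may be biased and adaptive. Then clipping never changes a message, and Algorithm 1 returns $(m,A)$ with*
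$$F(m)\le\mathbb E F(m+A\xi)\le F^*+\alpha .$$
*Moreover, every $w$ with $\|w\|\le1$ and $F(w)\le F^*+2\alpha$ satisfies $\|A^{-1}(w-m)\|\le360Ld$.*

*The number of phases is $T=O(\sqrt d\,(J\kappa)^{15}\log(J\kappa d/\alpha))$. For $\kappa=2$,*
$$T=O\big(\sqrt d\,\log^{16}(2d/\alpha)\big),\qquad \tau=\Omega\Big(\frac{\alpha}{d\log^{15}(2d/\alpha)}\Big).$$

The proof is in Appendix A and has three steps.

i). The server keeps the expected gradient of a smoothed, regularized objective near zero, and its expected Hessian near the identity, in the coordinates given by $(m,A)$.

ii). Ladder smoothing makes these equations well conditioned jointly in $m$ and $A$. For $\kappa=2$, each phase removes an inverse-polylogarithmic fraction of their residual.

iii). A small residual implies error $O(d/t)$, and it lets $t$ grow by the factor $1+\zeta$.

### 3.2 Utility under Differential Privacy

**Theorem 2.** *Let Assumption 1 hold, with $\kappa=2$, $\epsilon\le1$ and $\delta\le1/3$. In each of the following settings, Algorithm 1 has error at most $\alpha$ with probability $1-\beta$, after $O(\sqrt d\log^{16}(2d/\alpha))$ phases. Here $\tilde O$ hides powers of $\log(2d/(\alpha\beta))$.*

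*(a) For the empirical risk under $(\epsilon,\delta)$-DP of the whole transcript, $n=\tilde O\big(d^{7/4}\sqrt{\log(1/\delta)}/(\epsilon\alpha)\big)$ examples suffice.*

*(b) For the population risk under local $(\epsilon,\delta)$-DP, $n=\tilde O\big(d^{7/2}\log(1/\delta)/(\epsilon\alpha)^2\big)$ i.i.d. users suffice, each sending one message.*

The proof is in Appendix C. Privacy follows from clipping and noise alone, so it does not depend on Assumption 1.

### 3.3 Utility with Exact Aggregation

**Theorem 3.** *Let $n$ clients hold losses whose average satisfies Assumption 1. With unrestricted local computation over the reals and exact averages of $O(d^2)$-dimensional messages, a point of error at most $\alpha$ can be found in*
$$O\big(\sqrt d\,\log^{16}(2nd)\,\log(2/\alpha)\big)\ \text{phases.}$$

The proof, in Appendix D, restarts Algorithm 1 in the coordinates it has just found.

## 4 THE ROLE OF LOCAL COMPUTATION

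An example shows what plain Gaussian smoothing lacks. For $g(y)=\sqrt d\,(\|y\|-\sqrt d)_+$, the expected Hessian is about $I/2$. However, $\mathbb E[\xi^\top\nabla^2g(\xi)\xi]$, understood distributionally, has order $d^{3/2}$ rather than $d$. Changing the covariance therefore meets $\sqrt d$ times more curvature than the expected Hessian suggests. The next lemma removes this mismatch.

**Lemma 2** (Ladder Smoothing)**.** *Let $g(y)=f(m+Ay)$, where $f$ is convex and 1-Lipschitz and $\ell=\|A\|_{\rm op}\le\sqrt2$. At any point $y$, put $H=\nabla^2\tilde g(y)$ and $N(B)^2=\mathrm{tr}\,B(H+\mu_1I)B$. The following hold for all vectors $a,u$ and symmetric $B$.*

*(a) $\tilde g$ is smooth, convex and $\ell$-Lipschitz, and $g(y)-\ell^2/(2\mu_J)\le\tilde g(y)\le\mathbb E\,g(y+\nu\sqrt J\xi)$.*

*(b) $|\nabla^3\tilde g[a,B]|\le\frac L3\|a\|_HN(B)$.*

*(c) If $(m,A)$ moves in time $s$ with $\dot m=Au$ and $\dot A=AB$, then*
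$$\partial_s\tilde g(y)=\langle\nabla\tilde g(y),u+By\rangle+D(y),\qquad |\partial_aD|\le\tfrac16\|a\|_HN(B).$$

The proof is in Appendix B. Averaging a function with Hessian at most $\mu I$ gives a bound like (b), with $\sqrt\mu\|B\|$ in place of $N(B)$. This is useful only in directions where the Hessian is comparable to $\mu$. The ladder visits all scales $\mu$ in increasing order. Sharpening barely distorts directions of small curvature, so the losses at different levels add rather than multiply.

The messages can be computed from ordinary local gradient steps.

**Proposition 1** (Number of Local Steps)**.** *At the cost of an additional failure probability $0.01$, and with aggregation errors at most $\tau/2$, the accuracy guarantees of Theorems 1 and 2 hold when each message is estimated from $K$ subgradients of its own loss, as follows.*

*(a) For $\kappa=2$, $K=(2d/\alpha)^{O(\log(2d/\alpha))}$.*

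*(b) For fixed $\gamma\in(0,1]$ and $\kappa=2(d/\alpha)^{\gamma/16}$, we have $K=\mathrm{poly}(d/\alpha)$ and $T=O(\sqrt d\,(d/\alpha)^\gamma)$. The sample sizes in Theorem 2 grow by a factor $(d/\alpha)^{O(\gamma)}$, up to a constant depending on $\gamma$.*

The proof is in Appendix E.

## 5 CONCLUSION AND PROSPECTS

Local computation reduces the number of compositions for high-accuracy Lipschitz convex optimization from about $d$ to about $\sqrt d$, for arbitrarily heterogeneous examples. Each example uses its local steps to make its own loss regular enough for the server to follow a central path.

**Potential Limitations and Improvements:** The result is theoretical. The logarithmic factors and local costs are large, and messages have $O(d^2)$ entries. The sample size in Theorem 2(a) scales with $d^{7/4}$, whereas $\sqrt d$ is optimal when the number of phases is unrestricted (Bassily et al., 2014). We do not know whether that sample size is compatible with $\tilde O(\sqrt d)$ phases. We prove no lower bound for unrestricted local computation.

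## REFERENCES

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

Anonymous. Why DP "local" SGD – faster convergence in less composition with clipping bias reduction. Manuscript under review.

Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

H. Bauschke, R. Goebel, Y. Lucet, X. Wang. The proximal average: Basic theory. *SIAM J. Optim.*, 2008.

G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

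M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

E. Challis, D. Barber. Gaussian Kullback-Leibler approximate inference. *JMLR*, 2013.

Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

T. Glasmachers, T. Schaul, Y. Sun, D. Wierstra, J. Schmidhuber. Exponential natural evolution strategies. *GECCO*, 2010.

A. Laddha, Y. T. Lee, S. Vempala. Strong self-concordance and sampling. *STOC*, 2020.

J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

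M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? *IEEE S&P*, 2017.

## A PROOF OF THEOREM 1

### A.1 Main Proof

For a state $(m,A,t)$ with $0<t\le t_*$, define
$$h(y)=t\,\mathbb E_f\tilde g_f(y)+\frac d2\|m+Ay\|^2,\qquad r=(r_1,r_2)=\big(\mathbb E\nabla h(\xi),\ \mathbb E\nabla^2h(\xi)-I\big).$$
With $V=\mathbb E_fV_f$, the residual is
$$r=tV+(dA^\top m,\ dA^\top A-I).\tag{1}$$

Convexity gives $dA^\top A\preceq I+r_2$. Hence $\|r\|\le\rho$ implies $\|A\|_{\rm op}\le c$, and Lemma 2 applies. Since $1,\xi_1,\dots,\xi_d$ are orthonormal, Bessel's inequality then gives
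$$\|V_f\|^2\le\mathbb E\|\nabla\tilde g_f(\xi)\|^2\le c^2.$$
So clipping is inactive at such states.

**Lemma 3.** *Suppose $\|r\|\le\rho/2$ and $t\|\hat V-V\|\le\rho/2$. After the update of $(m,A)$, with $t$ unchanged, the residual has norm at most $(1-\eta^2)\|r\|+2t\|\hat V-V\|$.*

**Lemma 4.** *If $\|r\|\le\rho/2$, then for every $w$ with $\|w\|\le1$,*
$$\frac t2\big(\mathbb EF(m+A\xi)-F(w)\big)+\frac d4\|m\|^2+\frac\rho{12}\|A^{-1}(w-m)\|\le\frac{5d}2.$$

We show by induction that $\|r\|\le\rho/2$ at the start and after every phase. Initially, $r=tV$ and $\|V\|\le\|A\|_{\rm op}\le1$, so the claim holds.

By Lemma 3 and the choice of $\tau$, the update of $(m,A)$ leaves
$$\|r\|\le(1-\eta^2)\rho/2+\eta^2\rho/4=\rho/2-\eta^2\rho/4.$$
At this state, Lemma 4 with $w=w^*$ gives $\|m\|^2\le10$. By (1) and $0\preceq dA^\top A\preceq2I$,
$$t\|V\|\le\|r\|+\|dA^\top A-I\|+d\|A^\top m\|\le1+\sqrt d+\sqrt{20d}\le8\sqrt d.$$
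Increasing $t$ therefore changes $r$ by at most $8\zeta\sqrt d=\eta^2\rho/4$. This completes the induction.

After $T$ phases, $t=t_*=5d/\alpha$. Lemma 4 with $w=w^*$ gives $\mathbb EF(m+A\xi)\le F^*+\alpha$, and Jensen's inequality bounds $F(m)$. If $F(w)\le F^*+2\alpha$, the first term in Lemma 4 is at least $-5d$. Hence $\|A^{-1}(w-m)\|\le90d/\rho=360Ld$. The bounds on $T$ and $\tau$ follow from $\eta^2\rho=1/(100L^5)$. ∎

### A.2 Proof of Lemma 3

The update is the time-one flow of $\dot m=Au$, $\dot A=AB$, with constant $v=(u,B)$. We first bound $\dot r$ at any time when $\|r\|\le\rho$.

Put $H=\nabla^2h(y)$ and $N_h(B)^2=\mathrm{tr}\,B(H+I/2)B$. Average Lemma 2 over $f$, using Cauchy–Schwarz and $t\mu_1\le1/2$. The quadratic part of $h$ has no third derivative and contributes nothing to $D$. We obtain $\partial_sh=\langle\nabla h,u+By\rangle+D_h$, with
$$|\nabla^3h[a,B]|\le\tfrac L3\|a\|_HN_h(B),\qquad|\partial_aD_h|\le\tfrac16\|a\|_HN_h(B).\tag{2}$$
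At $y=\xi$, we have $\mathbb EN_h(B)^2=\mathrm{tr}\,B(\frac32I+r_2)B\le2\|B\|^2$.

**Step 1: comparison of norms.** For $v'=(u',B')$, define
$$Q(v,v')=\mathbb E\big[(u+B\xi)^\top\nabla^2h(\xi)(u'+B'\xi)\big],\qquad \|v\|_Q^2=Q(v,v)+\|B\|^2 .$$
Let $q^2=\mathbb E\|B\xi\|_H^2$. Gaussian integration by parts and (2) give
$$q^2=\mathrm{tr}\,B(I+r_2)B+\mathbb E\nabla^3h[B\xi,B]\le2\|B\|^2+\tfrac{\sqrt2L}3q\|B\|.$$
Since $L\ge6$, this implies $q\le\frac{2L}3\|B\|$.

Also $\mathbb E\|u\|_H^2$ lies between $\frac12\|u\|^2$ and $\frac32\|u\|^2$. The triangle inequality gives
$$\sqrt{Q(v,v)}\le\sqrt{3/2}\,\|u\|+\tfrac{2L}3\|B\|,\qquad \|u\|/\sqrt2\le\sqrt{Q(v,v)}+\tfrac{2L}3\|B\|.$$
Thus $\|v\|_Q^2\le(\frac52+\frac49L^2)\|v\|^2$ and $\|v\|^2\le(3+\frac89L^2)\|v\|_Q^2$. For every pair $v$, it follows that
$$\|v\|/L\le\|v\|_Q\le L\|v\|.\tag{3}$$

**Step 2: derivative of the residual.** We have
$$\langle r,v'\rangle=\mathbb E\langle\nabla h(\xi),u'+B'\xi\rangle-\mathrm{tr}B',\qquad \partial_s\nabla h=H(u+By)+B\nabla h+\nabla D_h.$$
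Therefore
$$\langle\dot r,v'\rangle=Q(v,v')+\langle B,B'\rangle+\big[\langle Br_1,u'\rangle+\mathrm{tr}(B'Br_2)\big]+\mathbb E\langle\nabla D_h,u'+B'\xi\rangle .$$
By (3), the bracket has absolute value at most $\rho\|B\|\|v'\|\le\frac14\|v\|_Q\|v'\|_Q$. By (2), the last term has absolute value at most $\frac{\sqrt2}6\|B\|\sqrt{Q(v',v')}\le\frac14\|v\|_Q\|v'\|_Q$. Hence
$$\langle\dot r,v\rangle\ge\tfrac12\|v\|_Q^2,\qquad\|\dot r\|\le\tfrac32L\|v\|_Q.\tag{4}$$

**Step 3: contraction.** Let $\hat r=r(0)+t(\hat V-V)$, so that $v=-\eta\hat r$ and $\|\hat r\|\le\rho$. While $\|r\|\le\rho$, (3) and (4) give $\|\dot r\|\le\frac32L^2\eta\|\hat r\|\le0.3\rho$. By continuity, $\|r(s)\|\le0.8\rho$ on $[0,1]$, so (3) and (4) hold throughout.

Put $\Delta=r(1)-r(0)$ and $a=\int_0^1\|v\|_Q^2\,ds$. Then
$$\langle\Delta,v\rangle\ge a/2,\qquad \|\Delta\|^2\le\tfrac94L^2a,\qquad a\ge\eta^2\|\hat r\|^2/L^2.$$
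Since $1/\eta=5L^2$,
$$\|\hat r+\Delta\|^2\le\|\hat r\|^2-\big(5-\tfrac94\big)L^2a\le(1-2\eta^2)\|\hat r\|^2.$$
So $\|\hat r+\Delta\|\le(1-\eta^2)\|\hat r\|$. The lemma follows from $r(1)=\hat r+\Delta-t(\hat V-V)$. ∎

### A.3 Proof of Lemma 4

Let $\Psi(u)=\mathbb Eh(u+\xi)$, so that $\nabla\Psi(0)=r_1$ and $\nabla^2\Psi(0)=I+r_2$. Wherever $\nabla^2\Psi\preceq2I$, (2) gives
$$|\nabla^3\Psi[a,bb^\top]|\le\tfrac L3\sqrt2\sqrt{5/2}\le L$$
for unit vectors $a,b$. Integrating along rays shows that $\|\nabla^2\Psi(u)-I\|_{\rm op}\le\rho/2+1/4\le1/3$ for $\|u\|\le\rho$.

Take the tangent inequality of $h$ at $u+\xi$, average it, and integrate by parts:
$$h(y)\ge\Psi(u)+\langle\nabla\Psi(u),y-u\rangle-\mathrm{tr}\nabla^2\Psi(u).$$
For $y\ne0$, choose $u=\rho y/\|y\|$. Then $\langle\nabla\Psi(u),y/\|y\|\rangle\in[\rho/6,2\rho]$, the trace is at most $4d/3$, and $\Psi(u)\ge\Psi(0)-\rho^2/2$. Consequently,
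$$h(y)\ge\Psi(0)+\rho\|y\|/6-2d.\tag{5}$$
This extends to $y=0$ by continuity.

Write $\bar F=\mathbb EF(m+A\xi)$ and take $y=A^{-1}(w-m)/2$. The function $s\mapsto\mathbb EF(m+sA\xi)$ is even and convex, so it is nondecreasing for $s\ge0$. Since $2\nu\sqrt J\le1$, Lemma 2(a) and convexity give
$$h(y)\le t\,\mathbb EF\Big(\frac{m+w}2+\nu\sqrt JA\xi\Big)+\frac d8\|m+w\|^2\le\frac t2\big(F(w)+\bar F\big)+\frac d4(\|m\|^2+1).$$
Lemma 2(a) and $\mu_J\ge8t_*$ also give $\Psi(0)\ge t\bar F-\frac18+\frac d2\|m\|^2$. Substituting both bounds into (5) proves the lemma. ∎

## B PROOF OF LEMMA 2

### B.1 The Two Operations

We say that a convex function $e$ is *at level $\mu$* if $\nabla e$ is $\mu$-Lipschitz. With $H=\nabla^2e$, put
$$|a|_e^2=a^\top(H-H^2/\mu)a,\qquad N_e(B)^2=\mathrm{tr}\,B(H+\mu_1I)B.$$
The Moreau envelope $e_1$ is $\ell$-Lipschitz and at level $\mu_1$. Its Hessian exists almost everywhere.

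**Averaging.** Let $\bar e(z)=\mathbb Ee(z+\nu\xi)$. Below, quantities inside an expectation are evaluated at $z+\nu\xi$. The function $\bar e$ is at level $\mu$, with Hessian $\bar H=\mathbb EH$. From $\bar H^2\preceq\mathbb EH^2\preceq\mu\bar H$ we get
$$\mathbb E\big[|a|_eN_e(B)\big]\le|a|_{\bar e}N_{\bar e}(B),\qquad\mathbb E\|(H-\bar H)a\|^2\le\mu|a|_{\bar e}^2.\tag{6}$$
Integration by parts gives $\partial_a\bar H=\nu^{-1}\mathbb E[(H-\bar H)a\,\xi^\top]$. By Bessel's inequality and (6),
$$|\nabla^3\bar e[a,B]|\le\frac{\sqrt\mu}\nu\,|a|_{\bar e}\,\|B\|.\tag{7}$$

**Sharpening.** Let $e'$ be the sharpening of $\bar e$. Since $\theta<1$, the maximizer $z$ is unique. It satisfies
$$z'=z-\theta\nabla\bar e(z)/\mu,\qquad\nabla e'(z')=\nabla\bar e(z).\tag{8}$$
The Jacobian of $z'\mapsto z$ is $S=(I-\theta\bar H/\mu)^{-1}$, and $I\preceq S\preceq\kappa I$. The new Hessian is
$$H'=\bar HS=\frac\mu\theta(S-I),\qquad\bar H\preceq H'\preceq\kappa\mu I.$$
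So $e'$ is convex and at level $\kappa\mu$. Since $\theta+1/\kappa=1$, we have $H'-H'^2/(\kappa\mu)=S(\bar H-\bar H^2/\mu)S$. Differentiating $S$ gives $\partial_aH'=S(\partial_{Sa}\bar H)S$. At corresponding points, therefore,
$$|a|_{e'}=|Sa|_{\bar e},\qquad N_{\bar e}(B)\le N_{e'}(B),\qquad\nabla^3e'[a,B]=\nabla^3\bar e[Sa,SBS].\tag{9}$$
Both operations preserve the Lipschitz bound $\ell$.

**Regularity.** Along the motion in part (c),
$$e_1(z)=\min_w\Big\{f(w)+\frac{\mu_1}2\|A^{-1}(w-m)-z\|^2\Big\}.\tag{10}$$
The minimizer is unique and continuous in $(s,z)$, so $e_1$ is $C^1$ in $(s,z)$. After Gaussian convolution, all $z$-derivatives are $C^1$ in $(s,z)$, with polynomial growth. Sharpening preserves this property, by the implicit function theorem and $S\preceq\kappa I$. The growth bounds on derivatives are uniform in $f$. We may therefore differentiate under the expectations over $\xi$ and $f$.

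### B.2 Proof of Part (a)

Suppose $g\ge\langle p,\cdot\rangle+b$. Then $e_1\ge\langle p,\cdot\rangle+b-\|p\|^2/(2\mu_1)$. Averaging preserves this minorant. Sharpening raises it by $\theta\|p\|^2/(2\mu_j)$, which replaces $\mu_j$ by $\mu_{j+1}$. Taking a supporting plane of $g$ at $y$ proves the lower bound.

For the upper bound, let $M_\mu\phi(z)=\min_y\{\phi(y)+\frac\mu2\|y-z\|^2\}$. Translating a minimizer by $\nu\xi$ shows that the average of $M_\mu\phi$ is at most $M_\mu$ applied to the average of $\phi$. The inequality $\|a+b\|^2\le\kappa\|a\|^2+\|b\|^2/\theta$ shows that the sharpening of $M_\mu\phi$ is at most $M_{\kappa\mu}\phi$. Both operations are monotone, so by induction
$$\bar e_j\le M_{\mu_j}\big(\mathbb Eg(\cdot+\nu\sqrt j\,\xi)\big)\le\mathbb Eg(\cdot+\nu\sqrt j\,\xi).\qquad∎$$

### B.3 Proof of Part (b)

We prove by induction that
$$|\nabla^3\bar e_j[a,B]|\le\frac{j\kappa^{3/2}}\nu\,|a|_{\bar e_j}N_{\bar e_j}(B).\tag{11}$$
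For $j=1$ this follows from (7), because $\sqrt{\mu_1}\|B\|\le N_{\bar e_1}(B)$.

For the inductive step, put $\bar e=\bar e_j$, $e'=e_{j+1}$ and $\mu=\mu_j$. Write $SBS=B+E$, where $E=(S-I)BS+B(S-I)$. Since $S-I=\theta H'/\mu$, $\theta(\kappa+1)\le\kappa$ and $H'^2\preceq\kappa\mu H'$,
$$\|E\|\le\frac{\theta(\kappa+1)}\mu\|H'B\|\le\frac{\kappa^{3/2}}{\sqrt\mu}N_{e'}(B).$$
Apply (11) to $B$ and (7) to $E$. By (9),
$$|\nabla^3e'[a,B]|\le|\nabla^3\bar e[Sa,B]|+|\nabla^3\bar e[Sa,E]|\le\frac{(j+1)\kappa^{3/2}}\nu\,|a|_{e'}N_{e'}(B).$$
By (6), averaging preserves this bound, which proves (11). At $j=J$ the constant is $24J^3\kappa^3=L/3$, and $|a|_{\bar e_J}\le\|a\|_H$. ∎

### B.4 Proof of Part (c)

For a function $e$ of the ladder at level $\mu$, define
$$\chi_e(z)=\partial_se(z)-\langle\nabla e,u+Bz\rangle+\langle\nabla e,B\nabla e\rangle/\mu.$$
We track a constant $C$ such that $|\partial_a\chi_e|\le C|a|_eN_e(B)$ for all $z$ and $a$.

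*Start.* In (10), put $y=A^{-1}(w-m)$, so that $\partial_sy=-(u+By)$ for fixed $w$. At the minimizer, $\nabla e_1=\mu_1(z-y)$. The envelope theorem gives $\partial_se_1=\langle\nabla e_1,u+By\rangle$. Thus $\chi_{e_1}=0$, and we may take $C=0$.

*Sharpening.* The envelope theorem gives $\partial_se'(z')=\partial_s\bar e(z)$. With (8) and $\theta+1/\kappa=1$, this yields $\chi_{e'}(z')=\chi_{\bar e}(z)$. Hence $\partial_a\chi_{e'}=\partial_{Sa}\chi_{\bar e}$. By (9), $C$ does not increase.

*Averaging.* Let $Z=\nabla e(z+\nu\xi)-\nabla\bar e(z)$. Integration by parts gives
$$\chi_{\bar e}=\mathbb E\chi_e+\nu^2\langle B,\bar H\rangle-\mathbb E\langle Z,BZ\rangle/\mu.$$
Differentiating in $z$,
$$\partial_a\chi_{\bar e}=\mathbb E\,\partial_a\chi_e+\nu^2\nabla^3\bar e[a,B]-\frac2\mu\mathbb E\langle(H-\bar H)a,BZ\rangle.$$
The Gaussian Poincaré inequality gives
$$\mathbb E\|BZ\|^2\le\nu^2\,\mathbb E\|BH\|^2\le\nu^2\mu N_{\bar e}(B)^2.$$
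By (6) and (11), the three terms in $\partial_a\chi_{\bar e}$ are at most $C$, $\nu J\kappa^{3/2}$ and $2\nu$ times $|a|_{\bar e}N_{\bar e}(B)$, respectively. After $J$ levels, $C\le2\nu J^2\kappa^{3/2}=1/12$.

Finally, $D=\chi_{\tilde g}-\langle\nabla\tilde g,B\nabla\tilde g\rangle/\mu_J$. The derivative of the last term in direction $a$ has absolute value
$$\frac2{\mu_J}|\langle Ha,B\nabla\tilde g\rangle|\le\frac{2\ell}{\mu_J}\|a\|_HN(B)\le\frac1{12}\|a\|_HN(B),$$
because $\ell\le\sqrt2$ and $\mu_J\ge40$. Adding the two bounds proves (c). ∎

## C PROOF OF THEOREM 2

(a) The average of clipped messages has sensitivity $2c/n$. Add isotropic Gaussian noise in the message space, with
$$\sigma=\frac{4c\sqrt{T\log(1/\delta)}}{n\epsilon}.$$
Lemma 1 gives privacy. The message space has dimension at most $2d^2$. With probability $1-\beta$, all $T$ noise vectors therefore have norm at most $\sigma(\sqrt2d+\sqrt{2\log(T/\beta)})$. Since $c=\sqrt{2/d}$, $T=\tilde O(\sqrt d)$ and $1/\tau=\tilde O(d/\alpha)$, this is at most $\tau/2$ for the stated $n$. Theorem 1 applies.

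(b) Use a fresh group of $b=\lfloor n/T\rfloor$ users in each phase. Each user adds noise with $\sigma=4c\sqrt{\log(1/\delta)}/\epsilon$ to its clipped message, which is private by Lemma 1.

Given the past, the messages in a group are i.i.d. By Gaussian concentration and Hoeffding's inequality for bounded vectors, with probability $1-\beta$ every phase has error
$$O\big(\sigma(d+\sqrt{\log(2T/\beta)})/\sqrt b\big).$$
This is at most $\tau/2$ for the stated $n$, and Theorem 1 applies. ∎

## D PROOF OF THEOREM 3

Let $R=C_0nd^2$ for a large absolute constant $C_0$, and put $\beta=1/(8n)$. We maintain an affine coordinate system $y$ and a number $\Delta$ such that:

- $F\le F^*+\Delta$ on the unit ball $\mathbb B$;
- some minimizer $y^*$ has norm at most $R$.

The original coordinates satisfy this with $\Delta=2$. It suffices to halve $\Delta$ in $O(\sqrt d\log^{16}(2nd))$ phases. After $\lceil\log_2(2/\alpha)\rceil$ repetitions we output the origin.

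**Removing linear parts.** Client $i$ chooses $p_i\in\partial f_i(0)$ and sets $g_i(y)=f_i(y)-f_i(0)-\langle p_i,y\rangle\ge0$. One phase gives the average $\bar p$. Put
$$\Phi(y)=F(y)-F(0)=\langle\bar p,y\rangle+\frac1n\sum_ig_i(y).$$
Its minimum $\Phi^*$ lies in $[-\Delta,0]$. On $\mathbb B$ we have $\Phi\le\Delta$. Hence $\|\bar p\|\le\Delta$, and $g_i\le2n\Delta$ on $\mathbb B$.

Choose $q_i\in\partial g_i(y^*)$ with average $-\bar p$. The numbers $\langle q_i,y^*\rangle\ge g_i(y^*)$ are nonnegative, and their average is at most $R\Delta$. The subgradient inequality on $\mathbb B$ then gives
$$\|q_i\|\le2n\Delta+\langle q_i,y^*\rangle\le M:=3nR\Delta.$$

**Truncating slopes.** Let $\hat g_i(y)=\min_{y'}\{g_i(y')+2M\|y-y'\|\}$, with minimizer $y_i$. Put $\hat\Phi=\langle\bar p,\cdot\rangle+\frac1n\sum_i\hat g_i$, so that $\hat\Phi\le\Phi$. The subgradient inequalities at $y^*$ give
$$\hat\Phi(y)\ge\Phi^*+\frac Mn\sum_i\|y-y_i\|.$$
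Thus $y^*$ also minimizes $\hat\Phi$, with value $\Phi^*$.

Suppose $\hat\Phi(y)\le\Phi^*+\beta\Delta$. Then $\|y-y_i\|\le\beta$ for every $i$, so $(1-\beta)y\in(1-\beta)y_i+\beta\mathbb B$. By convexity of each $g_i$,
$$\Phi((1-\beta)y)\le(1-\beta)\hat\Phi(y)+2n\beta\Delta\le\Phi^*+4n\beta\Delta=\Phi^*+\Delta/2.\tag{12}$$

**Restarting.** The losses $w\mapsto(\langle\bar p,Rw\rangle+\hat g_i(Rw))/(3MR)$ satisfy Assumption 1. Run Algorithm 1 on them with $\kappa=2$ and accuracy
$$\alpha_0=\frac{\beta\Delta}{6MR}=\frac1{144n^2R^2}.$$
This takes $O(\sqrt d\log^{16}(2nd))$ phases. Multiply the output by $R$ and call it $(m,A)$. By Theorem 1, $\mathbb E\hat\Phi(m+A\xi)\le\Phi^*+\beta\Delta/2$.

For a unit vector $a$, the event $\langle\xi,a\rangle\ge0$ has probability $1/2$, and the conditional mean of $\xi$ is $\sqrt{2/\pi}\,a$. Jensen's inequality and convexity therefore give $\hat\Phi\le\Phi^*+\beta\Delta$ on $m+\frac12A\mathbb B$. We take
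$$(1-\beta)\big(m+\tfrac12A\mathbb B\big)$$
as the new unit ball. By (12), the first condition holds with $\Delta/2$.

Both $y^*$ and $(1-\beta)y^*$ have norm at most $R$ and $\hat\Phi$-value at most $\Phi^*+\beta\Delta$. By Theorem 1, both are within $360Ld$ of $m$ in the norm $\|A^{-1}\cdot\|$. Their difference $\beta y^*$ has length at most $720Ld$ in this norm. Hence
$$y^*-(1-\beta)m=(1-\beta)(y^*-m)+\beta y^*$$
has length at most $1080Ld$, and $y^*$ has norm at most $2500Ld$ in the new coordinates. Since $L=O(\log^3(2ndR))$, this is at most $R$ when $C_0$ is large enough. ∎

## E PROOF OF PROPOSITION 1

Fix an integer $P$ and a state with $\ell=\|A\|_{\rm op}\le c$. We construct randomized gradient estimators level by level. Errors are root-mean-square errors, uniform over the input point, measured in units of $\ell/\sqrt P$. Every call uses fresh randomness.

**First level.** Put $p_0=0$. For $k=1,\dots,P$, take $s_k\in\partial g(z-p_{k-1}/\mu_1)$ and set $p_k=\frac1k\sum_{i\le k}s_i$. This is subgradient descent on the example's own loss with a proximal term.

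Let $p=\nabla e_1(z)$, so that $p\in\partial g(z-p/\mu_1)$. Monotonicity of $\partial g$ gives $\langle s_k-p,p_{k-1}-p\rangle\le0$. Therefore
$$k^2\|p_k-p\|^2\le(k-1)^2\|p_{k-1}-p\|^2+4\ell^2,$$
and the error is at most $a_1=2$.

**Averaging.** Average $P$ calls at independent points $z+\nu\xi$. This increases the error by at most $1$.

**Sharpening.** By (8), $\nabla e_{j+1}(z')$ is the fixed point of the $\theta$-contraction $p\mapsto\nabla\bar e_j(z'+\theta p/\mu_j)$. Run $P$ inexact iterations from zero. Since $\theta^P\le\kappa/\sqrt P$, the error is at most $\kappa(a_j+2)$. We may thus take $a_j=2(2\kappa)^{j-1}$.

**The message.** Average $P$ independent pairs $(\hat p,\ \mathrm{sym}(\hat p\,\xi^\top))$, where $\hat p$ estimates $\nabla\tilde g(\xi)$. The absolute root-mean-square error is at most
$$\frac{\sqrt{d+1}\,(a_J+2)\,\ell}{\sqrt P}\le\frac{2(2\kappa)^J}{\sqrt P}.$$
The computation uses $K=P^{2J+1}$ subgradients. Clipping projects onto a ball containing $V_f$, so it does not increase the error. Averaging over examples does not increase this bound either.

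Take $P=\lceil1600\,T(2\kappa)^{2J}/\tau^2\rceil$. Conditional on all earlier phases being accurate, Markov's inequality bounds the probability of an additional error above $\tau/2$ by $0.01/T$. Outside an event of probability $0.01$, every total error is at most $\tau$, and the proof of Theorem 1 applies. Privacy is unaffected because the estimates are clipped.

For both choices of $\kappa$, $P$ is polynomial in $d/\alpha$. In case (a), $J=O(\log(2d/\alpha))$. In case (b), $J=O(1/\gamma)$, and the bounds on $T$ and $n$ follow by substituting $\kappa$ into Theorem 1 and Appendix C. ∎
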